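\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newc{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Nearly Tight Bit Complexity of Decentralized Lipschitz Convex Optimization over Every Constraint Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of bits that networked agents must exchange to minimize an average of convex $G$-Lipschitz functions, to accuracy $\ep$, over a shared compact convex set $\X\subset\R^m$. The agents have shared randomness and unrestricted local computation, and each must output a solution. Let $H(r)$ be the Euclidean metric entropy of $\X$, and let
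\[
\cB(\delta)=\sup_{r\ge\delta}H(r)\min\{H(r),r/\delta\}.
\]
We develop an accelerated dual averaging method that sends $\tO(1+\cB(\ep/(3G)))$ bits over each link of any connected network. We also prove that every randomized protocol sends $\widetilde\Omega(\cB(192\ep/G))-1$ bits across any cut with at least a third of the agents on each side. The hidden factors are polylogarithmic in the dimension, the number of agents and the relative accuracy. For two agents, paths and cycles, this determines the cost for every constraint set and every accuracy, up to these factors and a constant factor in $\ep$. When $H(r)\asymp r^{-p}$, the cost is of order $\ep^{-p}$ for $p\ge1$ and $\ep^{-2p/(1+p)}$ for $p<1$. The same formula, at scale $\sqrt{\ep/L}$, holds for $L$-smooth problems that have an unconstrained minimizer in $\X$.
\end{abstract}

\section{Introduction}
Suppose that $n\ge2$ agents, joined by a communication network, wish to solve
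\begin{equation}\label{problem}
\min_{x\in\X}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation}
where the convex function $f_i$ is known only to agent $i$ and the set $\X\subset\R^m$ is known to everyone. Decentralized dual averaging (DDA) \cite{duchi} suits this problem because the agents exchange linear models of the objective and handle $\X$ locally. Liu, Shi, Li and Du \cite{liu} accelerated DDA for smooth objectives, taking care that their accelerated method uses no more communication per iteration than their basic one. The optimal number of communication rounds has also been studied extensively \cite{scaman,arjevani}. In these works a message contains whole vectors of $\R^m$, whatever the set $\X$ is. Yet a linear model has to be accurate only on $\X$, so the constraint should affect the amount of information exchanged.

{\bf For bounds in terms of the dimension}, the starting point is the work of Tsitsiklis and Luo \cite{tl}. For two agents and a cube, they proved a lower bound of order $m\log(1/\ep)$ and an upper bound of order $m^2$ up to logarithms. Their lower bound counts the bits needed to name a solution. A bound of the same type for many machines was proved in \cite{korhonen}, and regression and linear programming were studied in \cite{vww,ghadiri}. Recent lower bounds for compressed or bandwidth-limited methods concern online and stochastic oracle models \cite{yang,tyurin}. The nearly quadratic bound in \cite{kerger} concerns function-value queries. Bounds for such models do not apply to agents that know their own functions and may send arbitrary messages.

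{\bf For structured constraint sets}, Acharya et al. \cite{acharya} showed that norm-bounded models can be learned from identically distributed samples with communication logarithmic in $m$. Accelerated methods based on directional derivatives can exploit an $l_1$ bound on the solution \cite{dgg}, and random directions drawn from a shared seed allow scalar messages in consensus-based methods \cite{rostami}. To our knowledge, matching bounds have not been available for a general set $\X$.

This leads to the following question. \emph{Given the constraint set and the accuracy, how many bits are necessary and sufficient to solve Problem \eqref{problem}?} We answer it for Lipschitz objectives in the Euclidean norm, with shared randomness and unrestricted local computation. The answer is accurate up to polylogarithmic factors and a constant factor in the accuracy. The contributions are as follows.
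\begin{itemize}
\item First, we develop an accelerated dual averaging method whose load on every link is bounded by the entropy functional $\cB$ (Theorem \ref{upper}). Its main component combines cutting planes in a few directions with sketched dual averaging in all other directions, in such a way that the two costs add.
\item Second, we prove that the same functional is a lower bound on the traffic across every balanced cut, for all randomized protocols (Theorem \ref{lower}). The bounds match on networks with a balanced cut of boundedly many links. For the Euclidean ball of radius $R$, the cost is $m\min\{m,GR/\ep\}$ up to logarithms when $GR/\ep$ is large. In particular, the quadratic dependence on $m$ in \cite{tl} is necessary for Lipschitz objectives.
\item Finally, we identify a transition for sets with $H(r)\asymp r^{-p}$ (Corollary \ref{poly}). For $p\ge1$, finding a solution costs essentially no more than naming one. For $p<1$, it costs polynomially more.
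\end{itemize}

\emph{Notation}: $\|\cdot\|$ is the Euclidean or operator norm, and $\B$ is the Euclidean unit ball. The orthogonal projector onto a subspace $V$ is $P_V$. The symbols $\xi,\xi_i$ denote independent standard Gaussian vectors, and $w(\Y)=\E\max_{y\in\Y}\ip{\xi}{y}$ is the Gaussian width. Vector inequalities are componentwise. The letters $c,C$ denote positive universal constants that may change between occurrences.

\section{Preliminaries}
\subsection{Basic Setup}
The set $\X$ is nonempty, convex and compact, with diameter $R$. We denote the optimal value by $f^*$.
\begin{assumption}\label{lip}
Each $f_i$ is convex and $G$-Lipschitz on $\X$.
\end{assumption}
This class contains the smooth objectives of \cite{liu}, with $G$ a bound on their gradients over $\X$. For a compact set $\Y$, let $H(\Y,r)$ be the base-two logarithm of the least number of Euclidean balls of radius $r$ that cover $\Y$. Write $H(r)=H(\X,r)$ and
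\begin{equation}\label{defB}
\cB(\delta)=\sup_{r\ge\delta}H(r)\min\{H(r),r/\delta\},\qquad \ell=\log_2\big(4mn(1+GR/\ep)\big).
\end{equation}
The symbols $\tO,\widetilde\Omega,\widetilde\Theta$ hide fixed powers of $\ell$.

\subsection{Communication Network}
\begin{assumption}\label{net}
The agents are the nodes of a known connected undirected graph $\mathcal G$. They know $\X$, $G$ and $\ep$, share a source of randomness, and may perform arbitrary local computations. Silence and timing carry no information.
\end{assumption}
A protocol \emph{solves} Problem \eqref{problem} if, for every admissible input, with probability at least $2/3$ every agent outputs a point $x\in\X$ with $f(x)-f^*\le\ep$. Bits are counted in the worst case.

Our algorithms communicate only through \emph{measurements}. In a measurement, each agent holds a real number, and all agents obtain the same approximation of the average, with error at most $\varsigma=2^{-C\ell}$. To implement this, the numbers are rounded, summed along a breadth-first spanning tree and broadcast. For numbers of magnitude at most $2^{C\ell}$, this takes $\mathcal O(\ell)$ bits per link. A batch of simultaneous measurements takes $\mathcal O(\operatorname{diam}\mathcal G)$ rounds. We call a vector \emph{shared} if it is the average of vectors held by the agents. Its inner product with a public vector costs one measurement.

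\subsection{Smoothed Dual Averaging}
Dual averaging \cite{nesterov} accumulates negative gradients in a dual variable $z$ and maps $z$ to a primal point through the gradient of a conjugate prox-function. We use a Gaussian smoothing of the support function for this purpose, as in \cite{abernethy}, but we smooth only outside a subspace $V$:
\begin{equation}\label{Phi}
\Phi_V(z)=\E\max_{y\in\Y}\ip{z+P_{V^\perp}\xi}{y}.
\end{equation}
This convex function is differentiable along $V^\perp$, and its gradient along $V^\perp$ lies in $P_{V^\perp}\Y$ when $\Y$ is convex. We write $V+e$ for the span of $V$ and $e$.

\section{Algorithms and Complexity Results}
\subsection{Dual Averaging with Cuts}
We first consider an auxiliary problem. Let $\Y\subset R_\Y\B$ be convex and compact, with $R_\Y\ge2$. Suppose that a subspace $V_0$ and an integer $\kappa\ge1$ satisfy
\begin{equation}\label{kappa}
\dim V_0\le\kappa,\qquad w(P_{V_0^\perp}\Y)\le\kappa,\qquad \kappa R_\Y\le2^{C\ell}.
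\end{equation}
A point $p^*\in\Y$ is fixed but unknown. At step $t$ the algorithm announces $p_t\in\R^m$ and receives a shared vector $g_t$, called a \emph{cut}, which may depend on the whole past. The cut is \emph{valid} if
\begin{equation}\label{valid}
\|g_t\|\le1,\qquad\ip{g_t}{p_t-p^*}\ge1.
\end{equation}
The goal is to make a long sequence of valid cuts impossible.

The algorithm keeps a subspace $V$ with orthonormal basis $e_1,\dots,e_k$, and a dual variable $z$. It also keeps a public model of the cuts. The model has a vector $u$ of independent auxiliary variables: one variable $u_l$, uniform on $[-2R_\Y,2R_\Y]$, for each $e_l$, and some standard Gaussian variables. It has a matrix $M$, with one row per cut and one column per variable, and a vector $\theta$. These define
\begin{equation}\label{defF}
F(b)=\ln\E_u\big[\mathbf 1\{Mu\le b\}\exp\ip{\theta}{u}\big].
\end{equation}
Finally, the model has an affine function $A$, with gradient $\lambda$, which will majorize $F$. To \emph{append} a variable with column $\mu$ means to add it to $u$, to add the column $\mu$ to $M$, and to add the entry $\ip{\lambda}{\mu}$ to $\theta$. That entry is never changed afterwards. The parameters are
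\begin{equation}\label{params}
J=1+\log_2N,\quad\Lambda=2\ln(32NR_\Y),\quad\tau=\frac1{25J},\quad\eta=\frac{c}{\Lambda^3J^4},
\end{equation}
where $c$ is small and $N=\tO(\kappa)$ is an integer with $N\ge20\Lambda\kappa/\eta$. In Algorithm \ref{inner}, every inner product involving a shared vector is obtained by a measurement.

\begin{algorithm}[t]
\caption{Dual Averaging with Cuts}\label{inner}
\begin{algorithmic}
\STATE {\bf Initialize:} $V=V_0$ with its uniform variables, $z=0$, $\theta=0$, $A=0$, and $M$ with no rows
\FOR{$t=1,\dots,N$}
\STATE {\bf 1.} While some unit $e\perp V$ satisfies $\Phi_{V+e}(z)\le\Phi_V(z)-\Lambda$, add $e$ to the basis and append a uniform variable with column $(\ip{g_s}{e})_{s<t}$. Halt as soon as $N$ directions have been added in total.
\STATE {\bf 2.} If $t>1$, let $I$ consist of the last $2^j$ indices before $t$, where $2^j$ is the largest power of two dividing $t-1$. For each of $n_I=\lceil C(|I|+\ell)\rceil$ fresh vectors $\xi$, append a Gaussian variable whose column is $\tau n_I^{-1/2}\ip{g_s}{\xi}$ in rows $s\in I$ and zero elsewhere.
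\STATE {\bf 3.} Let $P_t=P_{V^\perp}$, and let $v_t$ be the gradient of $\Phi_V$ along $V^\perp$ at $z$. Set $b_s=\ip{g_s}{p_s-v_t}$ for $s<t$. Let $\bar u$ be the mean of $u$ after its law is reweighted by $\mathbf 1\{Mu\le b\}\exp\ip{\theta}{u}$. Announce $p_t=v_t+\sum_{l\le k}\bar u_le_l$.
\STATE {\bf 4.} Receive $g_t$. Add a row to $M$, with entries $M_{tl}=\ip{g_t}{e_l}$ for the uniform variables and zeros for the Gaussian ones. Extend $A$ by $\lambda_t=0$. Append a Gaussian variable whose column is $\tau$ in row $t$ and zero elsewhere. Set $b_t=\sum_{l\le k}M_{tl}\bar u_l$.
\STATE {\bf 5.} Set $\Delta^{(t)}=\eta\,(\nabla F(b)-\lambda)/(A(b)-F(b))$, and replace $A(\cdot)$ by $A(\cdot)-\eta+\ip{\Delta^{(t)}}{\cdot-b}$.
\STATE {\bf 6.} With $h_t=P_t\sum_{s\le t}\Delta^{(t)}_sg_s$ and fresh $\xi_1,\dots,\xi_\kappa$, replace $z$ by $z-\kappa^{-1}\sum_i\ip{h_t}{\xi_i}P_t\xi_i$.
\ENDFOR
\STATE Halt.
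\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{learner}
Under \eqref{kappa}, Algorithm \ref{inner} makes $\tO(\kappa^2)$ measurements in $\tO(\kappa)$ batches. The probability that it halts having received only valid cuts is at most $1/4$.
\end{lemma}
\begin{proof}See Appendix \ref{app:learner}.\end{proof}

\subsection{Accelerated Decentralized Dual Averaging}
Choose $2^{H(\delta)}$ points of $\X$ whose $\delta$-balls cover $\X$. This is possible because centers may be projected onto $\X$. Let $\X_0$ be their convex hull. The next lemma provides coordinates in which Algorithm \ref{inner} is cheap.

\begin{lemma}\label{position}
Suppose that $R/\delta\le2^{C\ell}$. There are an integer $T$ with $32\le T\le C\ell^6\sqrt{1+\cB(\delta)}$, a matrix $S\succeq0$ and a subspace $V_0$ such that
\[
\|S\|\le T,\qquad\tr S\le T^2,\qquad\dim V_0\le T,\qquad w\big(P_{V_0^\perp}(I+S)^{-1/2}\X_0\big)\le\delta T.
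\]
\end{lemma}
\begin{proof}See Appendix \ref{app:geometry}.\end{proof}

Take $\delta=\ep/(3G)$, and choose units in which $\delta=G=1$, so that $\ep=3$. Assume that $0\in\X$. Agent $i$ forms the function
\[
\varphi_i(x)=\min_{x'\in\X}\{f_i(x')+\omega(\|x-x'\|)\},\qquad x\in\R^m,
\]
where $\omega(s)=s^2/2$ for $s\le1$ and $\omega(s)=s-1/2$ otherwise. Let $\varphi$ be the average of the $\varphi_i$, and put $K=28(I+S)^{-1/2}$. The method keeps a public point $y$ and a level $\vartheta\ge1$. To \emph{try} a point $y'$ means to measure $\varphi(y)-\varphi(y')$. If the result is at least $\vartheta/(4T)$, then $y'$ is \emph{accepted} and replaces $y$. The method is given in Algorithm \ref{outer}.

\begin{algorithm}[t]
\caption{Accelerated Decentralized Dual Averaging with Sketches}\label{outer}
\begin{algorithmic}
\STATE {\bf Initialize:} $y=0$
\FOR{$\vartheta=2^j$ with $j=\lceil2\log_2(1+R)\rceil,\dots,1,0$, each level being run $\lceil C\ell\rceil$ times}
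\STATE Start Algorithm \ref{inner} afresh with $\Y=K\X_0$, the subspace $V_0$, and $\kappa=28T$.
\REPEAT
\STATE Try the point $y-\frac1{24T^2}\sum_{i=1}^T\ip{\nabla\varphi(y)}{\zeta_i}\zeta_i$, with fresh $\zeta_i\sim\mathcal N(0,S)$. Do so up to $\lceil C\ell\rceil$ times, stopping at the first acceptance.
\IF{no point was accepted}
\STATE Let $\hat x=K^{-1}p_t$, where $p_t$ is the point currently announced. Try $x=y+(\hat x-y)/(T+1)$.
\STATE If $x$ is rejected, measure $\nu=13\vartheta+T\big(\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}\big)$, and pass the cut $g_t=(I+S)^{1/2}\nabla\varphi(x)/\nu$ to Algorithm \ref{inner}.
\ENDIF
\UNTIL{$8T$ points have been accepted in this run, or Algorithm \ref{inner} halts}
\ENDFOR
\STATE {\bf Output:} the Euclidean projection $\Pi y$ of $y$ onto $\X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{lip} and \ref{net} hold, and let $\delta=\ep/(3G)$. Algorithm \ref{outer} solves Problem \eqref{problem} with $\tO(1+\cB(\delta))$ bits on each link, in $\tO\big(\sqrt{1+\cB(\delta)}\operatorname{diam}\mathcal G\big)$ rounds.
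\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

We make three remarks on the method.

\textbf{i) Subproblem solvability.} Constructing $\X_0$ and $S$, searching for a direction in Step 1, and evaluating \eqref{Phi} and \eqref{defF} require no communication. We do not claim that these operations take polynomial time. The number of rounds is not claimed to be optimal either.

\textbf{ii) Comparison with existing DDA algorithms.} The methods in \cite{duchi,liu} seek consensus on full gradients. Here the dual variable accumulates sketches, and the sketching error is charged to a Gaussian width. Acceleration comes from coupling descent steps with the points proposed by Algorithm \ref{inner}, in the manner of accelerated level methods \cite{lan}.

\textbf{iii) Comparison with cutting planes.} Step 3 is a weighted form of the center-of-gravity rule used in \cite{tl}, and mean width has served as a potential in convex body chasing \cite{bubeck}. The difficulty here is that a cheap sketch of a valid cut need not be valid. Algorithm \ref{inner} therefore never imposes a sketched cut. It updates multipliers for the exact cuts, which stay with the agents, and sketches the resulting increments. Directions in which $\Phi_V$ is strongly curved are moved into $V$, and the decrease of $\Phi_V$ pays for the extra dimension.

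\subsection{Optimality}
\begin{theorem}\label{lower}
Divide the agents into two groups, each of size at least $\alpha n>0$. Suppose that a protocol solves Problem \eqref{problem} under Assumptions \ref{lip} and \ref{net} and sends at most $B$ bits between the groups. Then
\[
B+1\ge c\,\ell^{-22}\,\cB\Big(\frac{64\ep}{\alpha G}\Big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

The theorem does not restrict the form of the messages or the number of rounds. A path or a cycle has a cut of at most two links with $\alpha=1/3$, so the two theorems determine the load on its busiest link. On networks with wide cuts, it may be possible to lower that load by using several routes.

\begin{corollary}\label{smooth}
Replace Assumption \ref{lip} by the following conditions. Each $f_i$ is convex on $\R^m$, with $L$-Lipschitz gradient for a known $L$. Its gradient has norm at most $G$ on $\X$, where $G\ge LR$. The function $f$ attains its minimum over $\R^m$ in $\X$. Then the bounds of Theorem \ref{upper} are attainable with $\delta=\sqrt{\ep/L}/3$, and Theorem \ref{lower} holds with $\ep/(\alpha G)$ replaced by $\sqrt{2\ep/(\alpha L)}$.
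\end{corollary}
\begin{proof}See Appendix \ref{app:smooth}.\end{proof}

For smooth problems with an active constraint, Theorem \ref{upper} applies, but we do not claim that it is tight within that smaller class.

\section{Examples}
In this section, the \emph{cost} is the optimal number of bits on the busiest link of a path or a cycle, under Assumptions \ref{lip} and \ref{net}.

\subsection{Case I: Norm Balls}
Let $a=GR/\ep$ exceed a large constant. For a Euclidean ball, $H(r)$ is of order $m$ up to logarithms when $r\le R/4$. The cost is therefore $\widetilde\Theta(\min\{ma,m^2\})$. For an $l_1$ ball, which is the constraint in the LASSO experiments of \cite{liu}, $H(r)$ is of order $\min\{m,R^2/r^2\}$ up to logarithms in the same range \cite{schutt}. The cost is then
\[
\widetilde\Theta\big(\min\{a^2,\ a\sqrt m,\ m^2\}\big).
\]

\subsection{Case II: Polynomial Entropy}
\begin{corollary}\label{poly}
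Fix $p,r_0>0$. Consider a family of problems with $\ep\to0$, $G=1$, $R$ bounded, and $m,n$ polynomial in $1/\ep$. If $H(r)\asymp r^{-p}$ uniformly on $[\ep/3,r_0]$, then the cost is $\widetilde\Theta(\ep^{-p})$ for $p\ge1$ and $\widetilde\Theta(\ep^{-2p/(1+p)})$ for $p<1$.
\end{corollary}
\begin{proof}
The function $r^{-p}\min\{r^{-p},r/\delta\}$ on $r\ge\delta$ is largest at $r=\delta$ if $p\ge1$, and at $r=\delta^{1/(1+p)}$ otherwise. Apply Theorems \ref{upper} and \ref{lower}.
\end{proof}
For example, the Sobolev ellipsoid $\{x:\sum_jj^4x_j^2\le1\}$ in dimension $\lceil1/\ep\rceil$ has $p=1/2$. A solution can be named with $\mathcal O(\ep^{-1/2})$ bits, whereas finding one costs $\widetilde\Theta(\ep^{-2/3})$ bits.

\section{Conclusion}
We have shown that one functional of the metric entropy of the constraint set gives an upper bound per link, and a nearly matching lower bound per balanced cut, for decentralized Lipschitz convex optimization. The upper bound is attained by an accelerated dual averaging method. It remains open to attain it with polynomial-time local computation and the optimal number of rounds. Non-Euclidean norms and networks with wide cuts are also left for future work.

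\appendices
\section{Roadmap for the Proofs}
Appendix \ref{app:learner} analyzes Algorithm \ref{inner}. Appendix \ref{app:geometry} shows that a set whose projections contain no large balls has small width outside a small subspace. Theorem \ref{upper} follows from these two parts. Theorem \ref{lower} uses the same geometric statement, together with a lower bound for linear systems.

We use the following known results.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave. A real random variable with a log-concave density exceeds its mean with probability at least $1/e$ \cite{lv}.
\item[(F2)] One has $w(Q\Y)\le\|Q\|w(\Y)$ and $H(\Y,r)\le Cw(\Y)^2/r^2$. Moreover, a standard Gaussian matrix with $j\ge C(d+s)$ rows, divided by $\sqrt j$, preserves all norms in a fixed $d$-dimensional subspace within a factor of two, with probability at least $1-e^{-s}$ \cite{vershynin}.
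\item[(F3)] If $\cK\subset\R^m$ is a symmetric convex body with norm $\|\cdot\|_\cK$, and $Q=\E[x(\xi)\xi^{\mathrm T}]$ for a measurable map $x$ into $\cK$, then $\E\|Q\xi\|_\cK^2\le C\log^2(2m)$. This is Pisier's $K$-convexity estimate \cite[Ch.~2]{pisier}.
\item[(F4)] If a symmetric convex body $\cK\supset\B$ in $\R^i$, $i\ge2$, has $\vol\cK\le27^i\vol\B$, then $\cK\cap E\subset C\B$ for some subspace $E$ of dimension $\lfloor i/2\rfloor$ \cite[Ch.~6]{pisier}. We also use the Rogers--Shephard inequality $\vol(Z-Z)\le4^i\vol Z$ for convex $Z\subset\R^i$, and the Santal\'o inequality $\vol Z\vol Z^\circ\le(\vol\B)^2$ for symmetric convex $Z$ \cite{schneider}.
\item[(F5)] Let a symmetric set $\cK$ be the convex hull of at most $2^k$ points of norm at most $a$, where $a\ge2$. If $H(\cK,1)\le k$, then $w(\cK\cap\B)\le C(\log a)^3\sqrt k$. This is due to Milman and Szarek \cite{ms}; see \cite[Proposition~5]{ams}.
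\end{itemize}

\section{Proof of Lemma \ref{learner}}\label{app:learner}
\subsection{Preliminaries}
\begin{lemma}\label{onestep}
Let $V\supset V_0$ and $P=P_{V^\perp}$. Suppose that $\Phi_{V+e}(z)>\Phi_V(z)-\Lambda$ for every unit $e\perp V$. Let $v$ be the gradient of $\Phi_V$ along $V^\perp$ at $z$. For $h\perp V$ with $\|h\|\le1/\Lambda$, put $\hat h=\kappa^{-1}\sum_{i\le\kappa}\ip{h}{\xi_i}P\xi_i$. Then
\[
\E\Phi_V(z-\hat h)\le\Phi_V(z)-\ip{h}{v}+C\Lambda^3\|h\|^2.
\]
\end{lemma}
\begin{proof}
Write $h=-se$ with $\|e\|=1$ and $s>0$. Subtract from $x\mapsto\Phi_{V+e}(z+xe)$ a supporting line at zero, and call the result $\psi$. Then $0\le\psi(x)\le2R_\Y|x|$. For a standard normal scalar $\zeta$, we have $\E\psi(\zeta)=\Phi_V(z)-\Phi_{V+e}(z)<\Lambda$. A Gaussian change of measure gives
\[
\Phi_V(z-h)-\Phi_V(z)+\ip hv=\E\big[\psi(\zeta)(e^{s\zeta-s^2/2}-1-s\zeta)\big]\le\tfrac{s^2}2\E\big[\psi(\zeta)\zeta^2e^{s|\zeta|}\big].
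\]
The event $|\zeta|\le\Lambda$ contributes at most $3\Lambda^3$ to the last expectation. Its complement contributes at most $2R_\Y e^{-\Lambda}\E|\zeta|^3e^{2|\zeta|}\le C$.

It remains to bound the effect of the sketch. If $a_\pm=(\xi\pm\xi')/\sqrt2$, then $a_+$ and $a_-$ are independent standard Gaussian vectors, and $\xi\xi^{\mathrm T}-\xi'\xi'^{\mathrm T}=a_+a_-^{\mathrm T}+a_-a_+^{\mathrm T}$. Since $\E\hat h=h$, symmetrization and convexity give
\[
\E\Phi_V(z-\hat h)\le\E\Phi_V\Big(z-h+\frac2\kappa\sum_i\ip h{\xi_i}P\xi_i'\Big).
\]
Given the $\xi_i$, the added vector has the law of $\sigma P\xi$, where $\E\sigma^2=4\|h\|^2/\kappa$. It multiplies the smoothing in \eqref{Phi} by $\sqrt{1+\sigma^2}$. Support functions are subadditive, so $\Phi_V(z-h)$ increases by at most $\sigma^2w(P\Y)/2$. By \eqref{kappa}, the expectation of this quantity is at most $2\|h\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{learner}}
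Let $k_0=\dim V_0$. Throughout the run, $k\le2N$. The intervals in Step 2 are aligned dyadic intervals. Hence $\sum_I|I|^2\le2N^2$, and each index belongs to at most $J$ intervals. After Step 2, the set $\{1,\dots,t-1\}$ is a disjoint union of at most $J$ of them. The bounds on measurements and batches follow.

Call an execution of Step 2 \emph{good} if its Gaussian vectors satisfy the embedding property in (F2) on the span of $\{g_s:s\in I\}$. These vectors are drawn after the cuts in $I$. Thus all executions are good with probability at least $19/20$. For the analysis, stop the process just before the first invalid cut or bad execution takes effect.

\emph{i) The function $A$ majorizes $F$.} By (F1), $F$ is concave. Suppose that $F\le A$. After a variable $u'$ with column $\mu$ is appended, the new function is
\[
\ln\E_{u'}\exp\big(F(b-u'\mu)+u'\ip\lambda\mu\big)\le A(b).
\]
Adding a row can only decrease $F$. Under the reweighted law of Step 3, the new coordinate $(Mu)_t$ has a log-concave density with mean $b_t$. By (F1), Step 4 lowers $F$ at the current offsets by at least $-\ln(1-1/e)>0.4$. Therefore $\Gamma:=A(b)-F(b)\ge0.4\ge\eta$ in Step 5. That step replaces $A$ by a convex combination of $A$ and the tangent of $F$ at $b$, with weight $\eta/\Gamma$ on the tangent. So $F\le A$ is preserved.

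\emph{ii) The increments are small.} Let $M_g$ consist of the Gaussian columns of $M$, and let $Q=M_gM_g^{\mathrm T}\succeq\tau^2I$. Exponential reweighting only shifts the mean of a Gaussian vector. Hence $e^F$ is the convolution of a nonnegative function with a Gaussian density of covariance $Q$, and $F(b)+b^{\mathrm T}Q^{-1}b/2$ is convex. For $a=\nabla F(b)-\lambda$, it follows that
\[
0\le(A-F)(b+Qa)\le\Gamma-a^{\mathrm T}Qa/2.
\]
Writing $\Delta=\Delta^{(t)}$, we obtain $\|Q^{1/2}\Delta\|^2\le2\eta^2/\Gamma\le5\eta^2$, and in particular $\|\Delta\|\le1$. For every interval $I$ used so far, goodness gives
\[
\Big\|\sum_{s\in I}\Delta_sg_s\Big\|\le\frac2\tau\|Q^{1/2}\Delta\|+2\varsigma\sqrt N\|\Delta\|\le\frac3\tau\|Q^{1/2}\Delta\|.
\]
Decompose $\{1,\dots,t-1\}$ into intervals and treat the index $t$ separately. This yields
\begin{equation}\label{small}
\|h_t\|\le(3J+1)\sqrt5\,\eta/\tau\le225J^2\eta\le1/\Lambda.
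\end{equation}

\emph{iii) Comparison with $p^*$.} Consider the stopped process. Let $t$ be the number of completed steps, and let $P=P_{V^\perp}$ be the final projector. Put $u_l^*=\ip{e_l}{p^*}$ and $b_s^*=\ip{g_s}{p_s-Pp^*}$. Validity gives $b_s^*\ge1+\ip{g_s}{P_Vp^*}$.

Let $\mathcal E$ be the event that $|u_l-u_l^*|\le1/(16N)$ for all uniform variables, and that the Gaussian part of each $(Mu)_s$ is at most $1/4$ in absolute value. On $\mathcal E$ we have $Mu\le b^*$. Goodness gives $Q_{ss}\le10J\tau^2$. So the Gaussian condition fails with probability at most $2N\exp(-1/(320J\tau^2))\le1/2$, and $\Pr(\mathcal E)\ge\frac12(32NR_\Y)^{-k}$. Given $\mathcal E$, the uniform variables have means $u_l^*$ and the Gaussian variables have mean zero. Jensen's inequality gives
\[
F(b^*)\ge\sum_{l\le k}\theta_lu_l^*-\Lambda k/2-1.
\]
Let $q_r=\sum_s\Delta_s^{(r)}g_s$. The entry $\theta_l$ records exactly the increments made before $e_l$ was added. Therefore, with exact measurements,
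\[
A(b^*)=-\eta t+\sum_{r\le t}\ip{q_r}{v_r-Pp^*},\qquad\sum_{l\le k}\theta_lu_l^*=\sum_{r\le t}\ip{q_r}{(P_r-P)p^*}.
\]
Since $\|\Delta^{(r)}\|\le1$, measurement errors change these identities by at most $CN^3R_\Y\varsigma\le1$ in total. From $F(b^*)\le A(b^*)$ we conclude that
\begin{equation}\label{pathwise}
\eta t\le\sum_{r\le t}\ip{h_r}{v_r-p^*}+\Lambda k/2+2.
\end{equation}

\emph{iv) The dual averaging potential.} Define
\[
W=\Phi_V(z)-\ip z{p^*}+\Lambda(k-k_0)+\sum_{r\le t}\ip{h_r}{v_r-p^*}-\eta t/2,
\]
where $t$ counts completed steps. Initially $W\le\kappa$, and Step 1 does not increase $W$. By Lemma \ref{onestep} and \eqref{small}, the conditional expected change at Step 6 is at most
\[
C\Lambda^3J^4\eta^2+2R_\Y\varsigma\sqrt m-\eta/2\le0.
\]
Thus $\E W\le\kappa$ when the process stops. Since $\Phi_V(z)\ge\ip z{p^*}$, inequality \eqref{pathwise} gives
\[
\E\big[\eta t/2+\Lambda(k-k_0)/2\big]\le\kappa+\Lambda\kappa/2+2\le2\Lambda\kappa.
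\]
Halting requires $t+k-k_0\ge N$. By Markov's inequality, the stopped process halts with probability at most $4\Lambda\kappa/(\eta N)\le1/5$. Adding the probability of a bad execution completes the proof.\hfill$\square$

\section{Proof of Lemma \ref{position}}\label{app:geometry}
\subsection{Preliminaries}
Let $\rho_j(\Y)$ be the largest radius of a $j$-dimensional ball contained in a rank-$j$ orthogonal projection of $\Y$, with $\rho_j=0$ for $j>m$. It is nonincreasing in $j$. Comparing volumes gives
\begin{equation}\label{volume}
H(\Y,\rho_j(\Y)/2)\ge j\qquad\text{if }\rho_j(\Y)>0.
\end{equation}
The next lemma is a form of a theorem of Milman and Pisier \cite[Ch.~9]{pisier}. We prove the version that we need, in which $\Y$ need not be symmetric.

\begin{lemma}\label{mp}
For every compact convex $\Y\subset\R^m$ and integer $k\ge1$, there is a subspace $E$ with $\dim E\le2k$ and
\[
w(P_{E^\perp}\Y)\le C\log(2m)\sum_{i=k+1}^m\rho_{\lfloor i/2\rfloor}(\Y)/\sqrt i.
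\]
\end{lemma}
\begin{proof}
Let $\cK=\Y-\Y$. By restricting to its span, we may assume that $\cK$ has interior, and also that $k<m$. Let $\mathcal Q$ be the closure of the set of matrices in (F3). It is compact and convex, and $\max_{Q\in\mathcal Q}\tr(DQ)=w(D\cK)$ for every matrix $D$. It is invariant under right multiplication by orthogonal matrices, and hence closed under right multiplication by contractions. Let $s_i>0$ be the maximum of the $i$th singular value over $\mathcal Q$.

We first show that, for $i\ge2$,
\begin{equation}\label{si}
s_i\sqrt i\le C\log(2m)\,\rho_{\lfloor i/2\rfloor}(\Y).
\end{equation}
There is an $i$-dimensional subspace $U$ with $s_iP_U\in\mathcal Q$. We compute volumes and polars in $U$. Put $\rho=cs_i\sqrt i/\log(2m)$. By (F3) and Markov's inequality on the sphere, $\cK\cap U$ contains at least $3/4$ of the volume of $\rho\B$. The same is true of $Z-Z$, where $Z=P_U\Y$.

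Since $\int_Z\vol(Z\cap(2y-Z))\,dy=2^{-i}(\vol Z)^2$, there is a point $y$ for which the symmetric set $Z'=(Z-y)\cap(y-Z)$ satisfies $\vol Z'\ge2^{-i}\vol Z\ge8^{-i}\vol(Z-Z)$. Also $Z'\subset(Z-Z)/2$. A maximal packing by translates of $Z'/2$ therefore shows that $20^i$ translates of $Z'$ cover $Z-Z$. The volume of $(x+Z')\cap\rho\B$ is even and log-concave in $x$, so it is largest at $x=0$. Thus $\vol(Z'\cap\rho\B)\ge27^{-i}\vol(\rho\B)$. By Santal\'o's inequality, (F4) applies to $\rho(Z'\cap\rho\B)^\circ$. Taking polars, a projection of $Z'$ of rank $\lfloor i/2\rfloor$ contains a ball of radius $\rho/C$. This proves \eqref{si}.

Now put $s=k^{-1}\sum_{i>k}s_i$, and maximize $|\det(sI+Q)|$ over $\mathcal Q$. We have $|\det(sI+Q)|\le\det(sI+(QQ^{\mathrm T})^{1/2})$, so there is a maximizer $Q_0\succeq0$. Let $\sigma_1\ge\dots\ge\sigma_m$ be its eigenvalues. First-order optimality gives
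\[
w\big((sI+Q_0)^{-1}\cK\big)\le\sum_i\frac{\sigma_i}{s+\sigma_i}\le2k.
\]
Let $E$ be spanned by the eigenvectors with $\sigma_i>s$. Then $\dim E\le2k$. Since $\|P_{E^\perp}(sI+Q_0)\|\le2s$, (F2) gives $w(P_{E^\perp}\Y)\le w(P_{E^\perp}\cK)\le4ks$. Apply \eqref{si}.
\end{proof}

In the rest of this appendix, we choose units in which $\delta=1$, and assume that $R\le2^{C\ell}$.

\begin{lemma}\label{structure}
Let $T_0\ge1$ be a power of two such that
\begin{equation}\label{star}
H(1)\le T_0^2,\qquad\rho_j(\X)\le2\max\{1,T_0^2/j\}\quad\text{for all }j\ge T_0.
\end{equation}
Then, for every integer $k\in[2T_0,2T_0^2]$, there is a subspace $E_k$ with
\begin{equation}\label{Ek}
\dim E_k\le2k,\qquad w(P_{E_k^\perp}\X_0)\le C\ell^5T_0^2/\sqrt k.
\end{equation}
In addition, $\cB(1)\le C\ell^{20}T_0^2$.
\end{lemma}
\begin{proof}
The set $\cK=(\X_0-\X_0)/2$ is the convex hull of at most $2^{2T_0^2}$ half-differences of net points. It is also covered by the unit balls around these points. By (F5), $w(\cK\cap\B)\le C\ell^3T_0$. The part of $\X_0$ within distance one of a net point lies in a translate of $2(\cK\cap\B)$. Hence (F2) gives
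\[
H(\X_0,r)\le T_0^2+C\ell^6T_0^2/r^2.
\]
By \eqref{volume}, $\rho_j(\X_0)\le C\ell^3T_0/\sqrt j$ for $j>2T_0^2$. For $T_0\le j\le2T_0^2$, condition \eqref{star} gives $\rho_j(\X_0)\le4T_0^2/j$. The sum in Lemma \ref{mp} is thus at most $CT_0^2/\sqrt k+C\ell^4T_0$, which proves \eqref{Ek}.

For $r\ge4$, cover each of $P_{E_k}\X_0$ and $P_{E_k^\perp}\X_0$ at radius $r/2$. The product covers $\X_0$ at radius $3r/4$, and hence covers $\X$ at radius $r$. By \eqref{Ek} and (F2),
\[
H(r)\le C\ell^{10}\big(k+T_0^4/(kr^2)\big).
\]
Taking $k=\lceil2\max\{T_0,T_0^2/r\}\rceil$ gives $H(r)\le C\ell^{10}\max\{T_0,T_0^2/r\}$. This also holds for $1\le r<4$, by \eqref{star}. Substituting in \eqref{defB} proves the last claim.
\end{proof}

\subsection{Proof of Lemma \ref{position}}
Let $T_0\ge1$ be the least power of two with $T_0^2>\cB(1)$. Since $H(1)$ is zero or at least one, $H(1)\le\cB(1)$. If $j\ge T_0$ and $\rho_j(\X)\ge2$, then \eqref{volume} gives $j\min\{j,\rho_j(\X)/2\}<T_0^2$. So \eqref{star} holds.

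Let $k$ range over the powers of two in $[2T_0,2T_0^2]$. Define
\[
U_k=\sum_{k'\le k}E_{k'},\qquad S=\sum_k\frac{T_0^2}{k}P_{U_k},\qquad V_0=U_{2T_0}.
\]
Then $\dim U_k\le4k$ and $\|S\|\le T_0$. Also $\tr S\le C\ell T_0^2$, because $H(1)\le Cm\ell$ implies $\log T_0\le C\ell$. The space $V_0^\perp$ is the orthogonal sum of the spaces $U_{2k}\cap U_k^\perp$, where the last $U_{2k}$ is read as $\R^m$. On the space with index $k$, the matrix $(I+S)^{-1/2}$ is a scalar at most $\sqrt{2k}/T_0$. By \eqref{Ek}, each of these $\mathcal O(\ell)$ spaces contributes at most $C\ell^5T_0$ to the width. Take $T=\lceil C\ell^6T_0\rceil$.\hfill$\square$

\section{Proof of Theorem \ref{upper}}\label{app:upper}
\subsection{Preliminaries}
We keep the units in which $\delta=1$.
\begin{lemma}\label{run}
Let $\varphi$ be convex on $\R^m$ with $1$-Lipschitz gradient, let $x^\circ\in\X_0$, and let $\vartheta\ge1$. Suppose that $\|\nabla\varphi\|\le5\vartheta$ on the set $\{\varphi\le\varphi(x^\circ)+2\vartheta\}$, and that a run of Algorithm \ref{outer} at level $\vartheta$ starts in this set. Then the run never increases $\varphi(y)$. With probability at least $1/2$, it ends with $\varphi(y)\le\varphi(x^\circ)+\vartheta$.
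\end{lemma}
\begin{proof}
Since $\varsigma\le1/(8T)$, an accepted point lowers $\varphi$ by at least $\vartheta/(8T)$. A rejected point would lower it by at most $3\vartheta/(8T)$. If the run fails, then $\varphi(y)-\varphi(x^\circ)>\vartheta$ throughout, fewer than $8T$ points are accepted, and Algorithm \ref{inner} halts. By Lemma \ref{learner}, it suffices to show that, outside an event of probability $1/4$, all cuts in a failed run are valid.

\emph{i) Random steps.} Let $g=\nabla\varphi(y)$, $a=g^{\mathrm T}Sg$ and $d=T^{-1}\sum_i\ip g{\zeta_i}\zeta_i$. The variable $\ip gd$ has the law of $a\chi_T^2/T$. Since $T\ge32$, it is at least $a/2$ with probability at least $3/4$. Moreover,
\[
\E\|d\|^2\le\|Sg\|^2+\big(a\tr S+2\|Sg\|^2\big)/T\le3Ta.
\]
So, with probability at least $1/2$, both $\ip gd\ge a/2$ and $\|d\|^2\le12Ta$ hold. The step $-d/(24T)$ then lowers $\varphi$ by at least $a/(96T)$. If $a\ge96\vartheta$, each trial is therefore accepted with probability at least $1/3$, after allowing for measurement errors. There are at most $8T+N$ passes through the loop. By a union bound, with probability at least $3/4$, we have $a<96\vartheta$ whenever all trials of a pass are rejected. In that case
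\[
\|(I+S)^{1/2}\nabla\varphi(y)\|\le\sqrt{25\vartheta^2+96\vartheta}\le11\vartheta.
\]

\emph{ii) The coupling step.} Suppose that $x$ is also rejected. Put
\[
D=\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}\ge\tfrac12\|\nabla\varphi(x)-\nabla\varphi(y)\|^2.
\]
The measured value of $\nu$ lies in $[12\vartheta+TD,14\vartheta+TD]$. Hence
\[
\|(I+S)^{1/2}\nabla\varphi(x)\|\le11\vartheta+\sqrt{2(T+1)D}\le12\vartheta+TD\le\nu.
\]
Using $\hat x-x=T(x-y)$ and convexity, we also get
\begin{align*}
\ip{\nabla\varphi(x)}{\hat x-x^\circ}&\ge T\big(\varphi(x)-\varphi(y)+D\big)+\varphi(x)-\varphi(x^\circ)\\
&\ge TD+\vartheta-\frac{3(T+1)\vartheta}{8T}\ge TD+\frac\vartheta2\ge\frac\nu{28}.
\end{align*}
These two inequalities are \eqref{valid} with $p^*=Kx^\circ$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Each $\varphi_i$ is an infimal convolution with $\omega(\|\cdot\|)$. It is therefore convex and $1$-Lipschitz, with $1$-Lipschitz gradient. Clearly $\varphi\le f$ on $\X$. For $x'\in\X$, we have $f_i(\Pi x)\le f_i(x')+\|x-x'\|$, so $f(\Pi x)\le\varphi(x)+1/2$.

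Let $x^\circ$ be a net point within distance one of a minimizer. Then $\varphi(x^\circ)\le f^*+1$ and $\varphi(0)-\varphi(x^\circ)\le R$. Apply Lemma \ref{run} to the repeated runs at each of the $\mathcal O(\ell)$ levels. With probability at least $0.9$, the final point satisfies $\varphi(y)\le\varphi(x^\circ)+1$. Thus $f(\Pi y)-f^*\le5/2<\ep$.

Each run makes $\tO(T^2)$ measurements in $\tO(T)$ batches. The point $y$ stays in $\{\varphi\le\varphi(0)\}$, which has radius $\mathcal O(1+R)$, and the announced points have norm at most $2^{C\ell}$. With probability at least $0.99$, the same bound holds for all the Gaussian vectors drawn. On that event, every local number in a measurement has magnitude at most $2^{C\ell}$. The protocol aborts if a longer Gaussian vector is drawn. Lemma \ref{position} now gives the stated bounds.\hfill$\square$

\section{Proof of Theorem \ref{lower}}\label{app:lower}
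\subsection{Preliminaries}
Let Alice and Bob simulate the two groups, and put $\delta_0=\ep/(\alpha G)$. We begin with the packing argument of \cite{tl}. There are at least $2^{H(2\delta_0)}$ points of $\X$ whose pairwise distances exceed $2\delta_0$. Give Alice's agents the function $G\|x-s\|$, for one such point $s$ chosen uniformly, and give Bob's agents zero. Bob identifies $s$ with probability at least $2/3$, from one of at most $2^B$ transcripts. Therefore
\begin{equation}\label{packing}
H(2\delta_0)\le B+1.
\end{equation}

To go further we use hypercontractivity, a familiar tool in communication complexity; see, e.g., \cite{kr}. The usual estimate for polynomials is too weak here, so we prove a stronger one for minors. Let $\wedge^kU$ be the matrix of $k\times k$ minors of $U$. Let $|\cdot|$ denote the Hilbert--Schmidt norm of a matrix or tensor.

\begin{lemma}\label{minors}
Let $U$ be a Haar distributed $d\times d$ unitary matrix. For integers $q\ge1$ and $1\le k\le d$, and any event $\mathcal A$,
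\[
\big|\E[\mathbf 1_{\mathcal A}\wedge^kU]\big|\le\Pr(\mathcal A)^{1-1/(2q)}\Big(\frac{6(q+k)}d\Big)^{k/2}.
\]
\end{lemma}
\begin{proof}
Let $Z$ have independent standard complex Gaussian entries. Fix $\Omega$ with $|\Omega|=1$, and let $\psi(Z)=\tr(\Omega\wedge^kZ)$. Let $\psi_i$ be the tensor of $i$th holomorphic derivatives of $\psi$. It is homogeneous of degree $k-i$, and $|\psi_k|^2=(k!)^2$.

The tensor $\psi_{i+1}$ has $i+1$ pairs of row and column indices, and it is antisymmetric in the row indices. Contracting one of these with a unit vector leaves at most a fraction $1/(i+1)$ of the squared norm. Indeed, after a change of basis the vector is a coordinate vector, and its index occupies at most one position in any nonzero entry. Applying this for each fixed column index $b$, and summing, gives
\[
\sum_{a,b}|\ip{\partial_{ab}\psi_i}{\psi_i}|^2\le|\psi_i|^2|\psi_{i+1}|^2/(i+1).
\]
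Gaussian integration by parts gives $\E\sum_{a,b}Z_{ab}\partial_{ab}h=\E\sum_{a,b}\bar\partial_{ab}\partial_{ab}h$ for polynomials $h$ in $Z$ and $\bar Z$. With $h=|\psi_i|^{2q}$, we obtain
\[
(k-i)\E|\psi_i|^{2q}\le\Big(1+\frac{q-1}{i+1}\Big)\E|\psi_i|^{2q-2}|\psi_{i+1}|^2.
\]
By H\"older's inequality,
\[
\|\psi_i\|_{L_{2q}}^2\le\frac{q+i}{(i+1)(k-i)}\|\psi_{i+1}\|_{L_{2q}}^2.
\]
Multiplying over $i=0,\dots,k-1$ gives $\|\psi(Z)\|_{L_{2q}}^2\le(q+k)^k$.

Write the polar decomposition as $Z=UD$, where $U$ is Haar distributed and independent of $D$. By unitary invariance and Schur's lemma, $\E\wedge^kD=\beta I$ for a scalar $\beta$. The arithmetic--geometric mean inequality and Jensen's inequality give $\ln\beta\ge(k/d)\E\ln|\det Z|$. The variable $|\det Z|^2$ is a product of independent gamma variables of shapes $1,\dots,d$. The $i$th has expected logarithm at least $\ln(i/2)$. Hence $\beta^2\ge(d/(2e))^k\ge(d/6)^k$. Since $\beta\psi(U)=\E[\psi(Z)\mid U]$, we get $\|\psi(U)\|_{L_{2q}}^2\le(6(q+k)/d)^k$. Apply H\"older's inequality and maximize over $\Omega$.
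\end{proof}

\begin{lemma}\label{ball}
If integers $d,k$ satisfy $2\le k\le d/96$ and $\rho_{4d}(\X)\ge64k\delta_0$, then $dk\le CB\log^2d$.
\end{lemma}
\begin{proof}
A projection of $\X$ contains a ball of radius $\rho=64k\delta_0$ and real dimension $4d$. Identify it with the centered ball of $\mathbb C^{2d}$. Give Alice and Bob independent Haar unitary matrices $U$ and $V$ of order $d$. Let $\gamma=1-1/k$, and consider the equations
\begin{equation}\label{system}
y-\gamma Ux=0,\qquad x-\gamma Vy=e_1.
\end{equation}
Let $D_A$ and $D_B$ be the two block rows of this system. They are known to Alice and Bob, respectively, and have norm at most $2$. The inverse of the full matrix has norm at most $k$. The solution $s^*=(x,y)$ has norm at most $k$, and its first coordinate is
\[
\phi=\sum_{t\ge0}\gamma^{2t}(W^t)_{11},\qquad W=VU.
\]

\emph{i) The protocol computes $\phi$ accurately.} Suppose that a public point $s$ satisfies $\|s-s^*\|\le r$. Put $p^*=(\rho/r)(s^*-s)$. From her equations, Alice can form the function $\phi_A(p)=\|D_A(p-p^*)\|/2$. Bob can form $\phi_B$ in the same way. Compose these functions with the projection, and scale them within each group so that $f=\alpha G(\phi_A+\phi_B)$. This input satisfies Assumption \ref{lip} and has optimal value zero. With probability at least $2/3$, Alice obtains a point $p$ with
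\begin{equation}\label{residual}
\phi_A(p)^2+\phi_B(p)^2\le\delta_0^2,
\end{equation}
and hence with $\|p-p^*\|\le2k\delta_0=\rho/32$.

The parties repeat this $\mathcal O(\log d)$ times, and Alice selects an output within $\rho/16$ of more than half of the outputs. Except with probability $d^{-9}$, it is within $3\rho/32$ of $p^*$. Using $\mathcal O(d)$ bits, she sends the nearest point of a fixed $\rho/4$-net of the ball. That point is within $\rho/2$ of $p^*$, so the public error bound $r$ is halved.

Start from $s=0$ and $r=k$, and perform $\lceil4\log_2d\rceil$ such stages. The total number of bits is $B'\le C(B+d)\log^2d$. The result is an estimate $\hat\phi$, determined by the transcript, with $|\hat\phi|\le2k$ and $\E|\hat\phi-\phi|^2\le2d^{-6}$.

\emph{ii) The estimate correlates with a character.} Let $\chi=\tr\wedge^kW$. This is an irreducible character of the unitary group, so $\E|\chi|^2=1$. Invariance under scalar phases gives $\E[\tr(W^t)\bar\chi]=0$ for $t\ne k$. The expansion of $\tr W^k$ into hook characters gives $\E[\tr(W^k)\bar\chi]=(-1)^{k-1}$ \cite{macdonald}. By conjugation invariance, $|\E\phi\bar\chi|=\gamma^{2k}/d\ge1/(16d)$. Therefore
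\begin{equation}\label{corr}
|\E\hat\phi\bar\chi|\ge1/(32d).
\end{equation}

\emph{iii) Short transcripts have little correlation.} Fix all the random choices of the protocol. The transcripts partition the pairs $(U,V)$ into at most $2^{B'}$ rectangles. Take $q=\lfloor d/96\rfloor$, so that $6(q+k)/d\le1/8$. Since $\wedge^k(VU)=(\wedge^kV)(\wedge^kU)$, independence and Lemma \ref{minors} give
\[
|\E\mathbf 1_{\mathcal R}\chi|\le8^{-k}\Pr(\mathcal R)^{1-1/(2q)}
\]
for every rectangle $\mathcal R$. Sum over the rectangles, using H\"older's inequality, and average over the random choices. This gives $|\E\hat\phi\bar\chi|\le2k\,8^{-k}\,2^{B'/(2q)}$. Together with \eqref{corr}, it implies
\[
B'\ge2q\big(3k-\log_2(64kd)\big).
\]
Hence $dk\le C(B+d)\log^2d$. Finally, \eqref{volume} and \eqref{packing} give $B\ge4d-1\ge d$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Choose units in which $64\delta_0=1$. Let $T_0$ be the least power of two with $T_0^2\ge C_1\ell^2(B+1)$, where $C_1$ is a large constant. We verify \eqref{star}. The bound on $H(1)$ follows from \eqref{packing}.

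Suppose that $\rho_j(\X)>2\max\{1,T_0^2/j\}$ for some $j\ge T_0$. Put $d=\lfloor j/4\rfloor$ and $k=\lfloor\min\{d/96,\rho_j(\X)\}\rfloor$. Then $k\ge2$, and
\[
dk\ge c\min\{j^2,j\rho_j(\X)\}\ge cT_0^2.
\]
For large $C_1$, this contradicts Lemma \ref{ball}. So \eqref{star} holds, and Lemma \ref{structure} gives $\cB(1)\le C\ell^{22}(B+1)$.\hfill$\square$

\section{Proof of Corollary \ref{smooth}}\label{app:smooth}
For the upper bound, assume that $LR^2>2\ep$, since otherwise every feasible point is a solution. Choose units in which $\delta=1$ and $L=1/2$, so that $\ep=9/2$. In these units, $R$ and $G$ are at most $2^{C\ell}$. Run Algorithm \ref{outer} with $\varphi_i=f_i+\dist(\cdot,\X)^2/4$.

The average $\varphi$ has $1$-Lipschitz gradient and minimum $f^*$, and some net point satisfies $\varphi(x^\circ)\le f^*+1/4$. The inequality $\|\nabla\varphi\|^2\le2(\varphi-f^*)$ verifies the hypothesis of Lemma \ref{run}. The initial gap is at most $R^2/4$, and the initial sublevel set lies within distance $R$ of $\X$. Thus the proof of Theorem \ref{upper} gives the same communication bounds and a final point with $\varphi(y)\le f^*+5/4$. Since $\|\nabla f(y)\|^2\le f(y)-f^*$, smoothness gives
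\[
f(\Pi y)-f^*\le f(y)-f^*+\|\nabla f(y)\|^2+\dist(y,\X)^2/2\le2(\varphi(y)-f^*)<\ep.
\]

For the lower bound, put $\delta_0=\sqrt{2\ep/(\alpha L)}$. Use $L\|x-s\|^2/2$ in the packing argument, and use $f=\alpha L(\phi_A^2+\phi_B^2)/2$ in Lemma \ref{ball}. These inputs are admissible, and they give \eqref{packing} and \eqref{residual}. The rest of Appendix \ref{app:lower} is unchanged.\hfill$\square$

\end{document}
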